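# A short proof of the weak martingale characterization in mean-field q-learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the weak martingale characterization of Wei and Yu (2025), which identifies the value function and the q-functions of an entropy-regularized mean-field control problem by testing the policies in a Kullback–Leibler ball. We give a short proof, both for a given policy and for the optimal one. Evaluating the martingale condition at the terminal time identifies the value function, so the candidate is never differentiated and no uniqueness theorem on the Wasserstein space is needed. Optimality follows by writing the integrated q-function as a difference of two relative entropies and using convexity once. The proof also shows that two test policies suffice for the optimal characterization.

## 1 Introduction

In a mean-field control (MFC) problem, a planner steers a continuum of agents whose dynamics and rewards depend on the distribution of their states; see Carmona and Delarue (2018). When the coefficients are unknown, the planner needs a criterion for the value function and the optimal policy that can be checked on observed trajectories.

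For a single agent, Jia and Zhou (2022, 2023) found such criteria in the form of martingale conditions, within the entropy-regularized model of Wang, Zariphopoulou and Zhou (2020). Wei and Yu (2025), cited below as [WY], carried this theory over to MFC. Their main result, Theorems 4.3 and 4.4 of [WY], characterizes the value function and the q-functions by an identity along the population flows of test policies. Wei, Yu and Yuan (2024) gave a decoupled version that also covers mean-field games. Ren, Wei, Yu and Zhou (2026a, 2026b) treated common noise; their characterizations test all admissible policies and refer to [WY] for the proofs. Cheng, Guo, Pham and Zhang (2026, Theorem 2.3) established the policy evaluation part for parametric families and candidates of class $C^{1,2}$. For a single agent, Asero, Bandini, Cosso and Perelli (2026) allowed merely continuous candidates by using backward SDEs.

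The proof in [WY] has three stages. It identifies the q-function by a contradiction argument with an exit time. It then applies Itô's formula to the candidate value function, which is only assumed continuous, derives a PDE on the Wasserstein space, and invokes the Feynman–Kac formula. Finally, it asserts that the policy is a fixed point of the improvement map and appeals to the optimality of fixed points. This last stage requires a passage from integrals over a ball of policies to pointwise information, which is left implicit. Theorem 4.4 is stated without a separate proof.

Our proof replaces these stages by three observations.

1. At the terminal time, the martingale condition for the target policy $\pi$ is the definition of its value function.
2. At the initial time, the derivative of the condition gives the q-function.
3. If $\pi'$ is the improved policy and $D$ is the averaged relative entropy, then
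$$q(h)=\gamma D(\pi\|\pi')-\gamma D(h\|\pi').$$
By convexity, the single inequality $q((1-\varepsilon)\pi+\varepsilon\pi')\le0$ forces $\pi=\pi'$. Then $q(h)\le0$ for every policy $h$, inside or outside the ball.

No lemma of [WY] is used. Beyond the basic theory of Lipschitz SDEs, the only tool is the chain rule for flows of measures, applied once to the true value function.

The ingredients have precedents. Reading a value function off the terminal value of a martingale is the policy evaluation argument of Jia and Zhou (2022). The second observation is a direct form of the exit-time argument of Jia and Zhou (2023) and [WY]. Identity (2.4) below is a performance difference formula. Such formulas, and the idea of mixing a policy with its improvement, go back to Kakade and Langford (2002). Lemma 2.3 is the Gibbs variational identity; see Dupuis and Ellis (1997). The optimality gap is expressed as a relative entropy in Zhao, Tang and Yao (2023) and, for MFC, in Bayraktar, Hernandez, Yan and Zhu (2026). Our contribution is to reduce the optimality statements of [WY] to the one inequality in the third observation, and to obtain a complete short proof from it.

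Section 2 sets up the model. Section 3 introduces the q-functions and proves two lemmas about them. Section 4 proves the characterizations, and Section 5 concludes.

## 2 Problem Formulation

### 2.1 Exploratory Formulation

Fix a horizon $T>0$, a discount rate $\beta\ge0$, a temperature $\gamma>0$ and an action set $\mathcal A\subset\mathbb R^m$. Equip $\mathcal P_2=\mathcal P_2(\mathbb R^d)$ with the Wasserstein distance $\mathcal W_2$, and write $M_2(\mu)=\int|x|^2\mu(dx)$. The drift $b$, the volatility $\sigma$ and the running reward $r$ are measurable functions of $(t,x,\mu,a)$. The terminal reward $g$ is a function of $(x,\mu)$.

A *policy* $h(a|t,x,\mu)$ is a jointly measurable probability density in $a$ with support $\mathcal A$. Its averaged coefficients and its entropy are
$$
b_h=\int_{\mathcal A}b\,h\,da,\qquad
\sigma_h=\Big(\int_{\mathcal A}\sigma\sigma^{\top}h\,da\Big)^{1/2},\qquad
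r_h=\int_{\mathcal A}r\,h\,da,\qquad
\mathcal E_h=-\int_{\mathcal A}h\log h\,da .
$$
Let $\Pi$ be the set of admissible policies. We need the following part of Assumption 2.1 of [WY].

**Assumption 2.1.** For each $h\in\Pi$, the integrals above converge, and $b_h,\sigma_h$ are Lipschitz and of linear growth in $(x,\mu)$, uniformly in $t$. The functions $r_h,\mathcal E_h,g$ are continuous in $(x,\mu)$ and bounded in absolute value by a multiple of $1+|x|^2+M_2(\mu)$.

Given an initial pair $(t,\mu)$, let $\mu_s^h$ be the law at time $s\in[t,T]$ of the solution of
$$
dX_s=b_h(s,X_s,\mathbb P_{X_s})\,ds+\sigma_h(s,X_s,\mathbb P_{X_s})\,dW_s,\qquad X_t\sim\mu. \tag{2.1}
$$
In [WY] the same laws are also described by sampling actions from $h$. Only the laws enter the theorems, so we take (2.1) as their definition.

We use the standard properties of Lipschitz McKean–Vlasov equations (Carmona and Delarue, 2018, Section 4.2). The flow $s\mapsto\mu_s^h$ is unique and continuous, and restarting it from $(s,\mu_s^h)$ gives the same flow. It is Lipschitz in $\mu$, uniformly in $s$. Its fourth moments are bounded if $\mu$ has a finite fourth moment.

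Put
$$
\hat r(t,\mu,h)=\int r_h\,d\mu,\qquad f(t,\mu,h)=\int(r_h+\gamma\mathcal E_h)\,d\mu,\qquad \hat g(\mu)=\int g\,d\mu .
$$
The value function of $h$ is
$$
J(t,\mu;h)=\int_t^Te^{-\beta(u-t)}f(u,\mu_u^h,h)\,du+e^{-\beta(T-t)}\hat g(\mu_T^h). \tag{2.2}
$$
Set $J^*=\sup_{h\in\Pi}J(\cdot\,;h)$. A policy $h$ is *optimal* if $J(\cdot\,;h)=J^*$ everywhere.

**Definition 2.2.** Functions $\hat J(t,\mu)$ and $\hat q(t,\mu,h)$ satisfy the *weak martingale condition under $h$* if, for all $0\le t\le s\le T$ and $\mu\in\mathcal P_2$, the following integral converges and
$$
e^{-\beta s}\hat J(s,\mu_s^h)-e^{-\beta t}\hat J(t,\mu)+\int_t^se^{-\beta u}(f-\hat q)(u,\mu_u^h,h)\,du=0. \tag{2.3}
$$

Suppose that (2.3) holds under $h$ and that $\hat J(T,\cdot)=\hat g$. Taking $s=T$ and comparing with (2.2) gives
$$
J(t,\mu;h)-\hat J(t,\mu)=\int_t^Te^{-\beta(u-t)}\hat q(u,\mu_u^h,h)\,du. \tag{2.4}
$$
This requires no regularity of $\hat J$.

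### 2.2 Gibbs Policies

For two policies $h$ and $k$, evaluated at $(a|t,x,\mu)$, let
$$
D_{t,\mu}(h\|k)=\int_{\mathbb R^d}\int_{\mathcal A}h\log\frac hk\,da\,\mu(dx)\in[0,\infty].
$$
Since $z\log z$ is strictly convex, $D_{t,\mu}(h\|k)$ is convex in $h$, and it vanishes exactly when the two action distributions agree for $\mu$-a.e. $x$.

For a measurable real function $\varphi(t,x,\mu,a)$, define
$$
Z_\varphi=\int_{\mathcal A}e^{\varphi/\gamma}\,da,\qquad
G_\varphi=\frac{e^{\varphi/\gamma}}{Z_\varphi},\qquad
S_\varphi(t,\mu,h)=\int_{\mathbb R^d}\int_{\mathcal A}(\varphi-\gamma\log h)\,h\,da\,\mu(dx).
$$
Whenever we mention the Gibbs policy $G_\varphi$, it is understood that $Z_\varphi$ is finite.

**Lemma 2.3 (Gibbs identity).** *Let $G_\varphi\in\Pi$ and fix $(t,\mu)$. If either side of*
$$
S_\varphi(t,\mu,G_\varphi)=\gamma\int_{\mathbb R^d}\log Z_\varphi\,d\mu \tag{2.5}
$$
*converges, then so does the other, and they are equal. In that case, for every $h\in\Pi$,*
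$$
S_\varphi(t,\mu,h)=S_\varphi(t,\mu,G_\varphi)-\gamma D_{t,\mu}(h\|G_\varphi)\in[-\infty,\infty). \tag{2.6}
$$

**Proof.** Integrate $\varphi-\gamma\log h=\gamma\log Z_\varphi-\gamma\log(h/G_\varphi)$ against $h\,da$ and then against $\mu$. The choice $h=G_\varphi$ gives (2.5), and a general $h$ gives (2.6). ∎

## 3 q-Functions and Test Policies

### 3.1 The Two q-Functions

Fix a target policy $\pi\in\Pi$ and write $J=J(\cdot\,;\pi)$.

**Definition 3.1.** With $b,\sigma,r$ evaluated at $(t,x,\mu,a)$, set
$$
q_e(t,x,\mu,a)=\partial_tJ(t,\mu)-\beta J(t,\mu)+b^{\top}\partial_\mu J(t,\mu)(x)+\tfrac12\mathrm{Tr}\big(\sigma\sigma^{\top}\partial_x\partial_\mu J(t,\mu)(x)\big)+r .
$$
The *integrated q-function* of $\pi$ is $q=S_{q_e}$, and the *improved policy* is $\pi'=G_{q_e}$. An *essential q-function* is any $\varphi$ such that $S_\varphi=q$ at all $(t,\mu)$ and all test policies. Putting $J^*$ in place of $J$ defines $q^*$, the policy $\pi^*$ and the *optimal essential q-functions*.

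These are the objects of Definitions 3.1 and 3.3 of [WY], and $\pi'$ is their $\mathcal I(\pi)$. Test policies are specified in Section 3.2.

We write $V\in C^{1,2}$ if $V,\partial_tV,\partial_\mu V,\partial_x\partial_\mu V$ exist and are jointly continuous, and the $L^2(\mu)$ norms of the last two are bounded on compact sets of pairs $(t,\mu)$. The following conditions on the target policy are in force from now on.

**Assumption 3.2.**

(i) $J\in C^{1,2}$.

(ii) For each $h\in\Pi$, the function $q(\cdot,\cdot,h)$ is finite and continuous.

(iii) $\pi'\in\Pi$.

**Remark 3.3.** All three conditions belong to the setting of [WY]. Condition (i) is the regularity under which $q$ is defined; it is taken there, with bounds on the derivatives, from Frikha, Germain, Laurière, Pham and Song (2025, Proposition 2.1). Condition (ii) is used without comment in the proof of their Theorem 4.1, and Remark 4.5 below shows that it cannot be omitted. Condition (iii) is their convention that $\mathcal I$ maps $\Pi$ into $\Pi$.

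We recall the chain rule (Carmona and Delarue, 2018, Theorem 5.99 and Proposition 5.102). Let $V\in C^{1,2}$, and let $dX_u=B_u\,du+\Sigma_u\,dW_u$ be an Itô process with laws $\nu_u$ such that $\mathbb E|X_t|^2+\mathbb E\int_t^T(|B_u|^2+|\Sigma_u|^4)\,du<\infty$. Then
$$
V(s,\nu_s)-V(t,\nu_t)=\int_t^s\Big(\partial_tV+\mathbb E\Big[B_u^{\top}\partial_\mu V(X_u)+\tfrac12\mathrm{Tr}\big(\Sigma_u\Sigma_u^{\top}\partial_x\partial_\mu V(X_u)\big)\Big]\Big)du, \tag{3.1}
$$
where the derivatives are taken at $(u,\nu_u)$.

**Lemma 3.4.** *Let $h\in\Pi$.*

*(i) The pair $(J,q)$ satisfies (2.3) under $h$.*

*(ii) Suppose that $(J,\hat q)$ also satisfies (2.3) under $h$. If $\hat q(\cdot,\cdot,h)$ is continuous, it equals $q(\cdot,\cdot,h)$. If $\hat q(\cdot,\cdot,h)\le0$, continuous or not, then $q(\cdot,\cdot,h)\le0$.*

*(iii) $q(t,\mu,\pi)=0$ for all $(t,\mu)$.*

**Proof.** (i) If $\mu$ has compact support, apply (3.1) to $V=e^{-\beta t}J$ and the process (2.1). By Definition 3.1, the integrand is $e^{-\beta u}(q-f)(u,\mu_u^h,h)$, which gives (2.3).

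A general $\mu$ is a $\mathcal W_2$-limit of compactly supported laws. Their flows converge uniformly and hence stay in a compact subset of $\mathcal P_2$. On this set, $J$, $q$ and $f$ are bounded uniformly in time and continuous in the measure. Dominated convergence gives (2.3) for $\mu$.

(ii) Subtracting the two instances of (2.3) yields
$$
\int_t^se^{-\beta u}q(u,\mu_u^h,h)\,du=\int_t^se^{-\beta u}\hat q(u,\mu_u^h,h)\,du .
$$
Divide by $s-t$ and let $s\downarrow t$. The left side tends to $e^{-\beta t}q(t,\mu,h)$. Both claims follow for $t<T$, and they extend to $t=T$ by continuity.

(iii) Splitting (2.2) at time $s$ and restarting the flow shows that $(J,0)$ satisfies (2.3) under $\pi$. Apply (ii). ∎

### 3.2 A Test for Optimality

The test policies of [WY] form the ball
$$
\big\{h\in\Pi:\ D_{t,\mu}(\pi\|h)\le\delta(\mu)\ \text{for all }(t,\mu)\big\},\qquad \delta(\mu)=C(1+M_2(\mu)),\quad C>0. \tag{3.2}
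$$
We allow any set $\mathcal B\subset\Pi$ of test policies such that
$$
\pi\in\mathcal B\qquad\text{and}\qquad \pi_\varepsilon:=(1-\varepsilon)\pi+\varepsilon\pi'\in\mathcal B\ \text{ for some }\varepsilon\in(0,1]. \tag{3.3}
$$

The ball has this property for every $C>0$. Indeed, admissibility as defined in [WY] is preserved by mixing, and $\pi_\varepsilon\ge(1-\varepsilon)\pi$ gives
$$
D_{t,\mu}(\pi\|\pi_\varepsilon)\le-\log(1-\varepsilon)=C\qquad\text{for }\varepsilon=1-e^{-C}.
$$
One may also restrict $\Pi$ to a nonconvex class of smooth policies. The ball of [WY] then satisfies (3.3) with $\varepsilon=1$, because its radius is by definition an upper bound for $D_{t,\mu}(\pi\|\pi')$.

The next lemma passes from one test policy to all admissible policies.

**Lemma 3.5 (Optimality test).** *Suppose that $q(t,\mu,\pi_\varepsilon)\le0$ for all $(t,\mu)$. Then $\pi$ is optimal. Moreover, for every $(t,\mu)$, the policies $\pi$ and $\pi'$ agree for $\mu$-a.e. $x$, and*
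$$
q(t,\mu,h)=-\gamma D_{t,\mu}(h\|\pi)\qquad\text{for all }h\in\Pi. \tag{3.4}
$$

**Proof.** Fix $(t,\mu)$ and omit it from the notation. Lemma 2.3 gives $q(h)=q(\pi')-\gamma D(h\|\pi')$, with all terms finite. Since $q(\pi)=0$, this reads
$$
q(h)=\gamma D(\pi\|\pi')-\gamma D(h\|\pi'). \tag{3.5}
$$
By convexity, $D(\pi_\varepsilon\|\pi')\le(1-\varepsilon)D(\pi\|\pi')$. Hence
$$
0\ \ge\ q(\pi_\varepsilon)\ \ge\ \varepsilon\gamma D(\pi\|\pi')\ \ge\ 0 .
$$
Thus $\pi=\pi'$ for $\mu$-a.e. $x$, and (3.5) becomes (3.4). In particular, $q\le0$ everywhere. By Lemma 3.4(i), we may apply (2.4) to $(J,q)$, which gives $J(\cdot\,;h)\le J$ for every $h\in\Pi$. ∎

## 4 Weak Martingale Characterizations

In this section, $\mathcal B$ is the ball (3.2) or any other set satisfying (3.3). The first theorem contains Theorem 4.3 of [WY]. Their Theorem 4.1 is the case $\hat J=J$.

**Theorem 4.1 (Value function and integrated q-function of a policy).** *Let $\pi\in\Pi$ be the target policy. Let $\hat J:[0,T]\times\mathcal P_2\to\mathbb R$ be any function, and let $\hat q:[0,T]\times\mathcal P_2\times\mathcal B\to\mathbb R$ be continuous in $(t,\mu)$. Then $\hat J=J$ and $\hat q=q$ if and only if*
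$$
\hat J(T,\mu)=\hat g(\mu),\qquad \hat q(t,\mu,\pi)=0\qquad\text{for all }(t,\mu), \tag{4.1}
$$
*and $(\hat J,\hat q)$ satisfies (2.3) under every $h\in\mathcal B$.*

*Suppose that these conditions hold, and that some measurable $\hat q_e$ satisfies $\hat q=S_{\hat q_e}$ on $\mathcal B$ and $\pi=G_{\hat q_e}$. Then $\pi$ is optimal and $\hat J=J^*$.*

**Proof.** Necessity follows from (2.2) and Lemma 3.4(i), (iii). Conversely, (2.4) with $h=\pi$ gives $\hat J=J$, and Lemma 3.4(ii) then gives $\hat q=q$.

Under the additional hypothesis, (2.6) and (4.1) yield
$$
q(t,\mu,\pi_\varepsilon)=\hat q(t,\mu,\pi_\varepsilon)=-\gamma D_{t,\mu}(\pi_\varepsilon\|\pi)\le0 .
$$
Lemma 3.5 shows that $\pi$ is optimal, so $\hat J=J=J^*$. ∎

The second theorem contains Theorem 4.4 of [WY]. Continuity of $\hat q_e$ need not imply continuity of its integral $S_{\hat q_e}$. This causes no difficulty, because the proof needs only the sign of that integral.

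**Theorem 4.2 (Optimal value function and optimal essential q-function).** *Let $\hat J:[0,T]\times\mathcal P_2\to\mathbb R$ be any function. Let $\hat q_e(t,x,\mu,a)$ be a measurable real function whose Gibbs policy $\pi=G_{\hat q_e}\in\Pi$ is the target policy. The following are equivalent.*

*(a) $\hat J=J^*$, the policy $\pi$ is optimal, and $\hat q_e$ is an optimal essential q-function.*

*(b) For all $(t,\mu)$,*
$$
\hat J(T,\mu)=\hat g(\mu),\qquad \int_{\mathbb R^d}\log\Big(\int_{\mathcal A}e^{\hat q_e(t,x,\mu,a)/\gamma}\,da\Big)\mu(dx)=0, \tag{4.2}
$$
*and, for all $h\in\mathcal B$ and $s\in[t,T]$,*
$$
\begin{aligned}
&e^{-\beta s}\hat J(s,\mu_s^h)-e^{-\beta t}\hat J(t,\mu)\\
&\quad+\int_t^se^{-\beta u}\Big[\hat r(u,\mu_u^h,h)-\int_{\mathbb R^d}\int_{\mathcal A}\hat q_e(u,x,\mu_u^h,a)\,h(a|u,x,\mu_u^h)\,da\,\mu_u^h(dx)\Big]du=0 .
\end{aligned} \tag{4.3}
$$

*In that case $S_{\hat q_e}=q^*$ on all of $\Pi$, and $\pi(\cdot|t,x,\mu)=\pi^*(\cdot|t,x,\mu)$ for every $(t,\mu)$ and $\mu$-a.e. $x$.*

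**Proof.** Put $\hat q=S_{\hat q_e}$. By (2.5), condition (4.2) is (4.1). The entropy terms cancel in $f-\hat q$, so (4.3) is (2.3).

If (a) holds, then $\hat J=J^*=J$, and $\hat q=q^*=q$ on $\mathcal B$. Thus (b) follows from (2.2) and Lemma 3.4(i), (iii).

If (b) holds, then (2.4) with $h=\pi$ gives $\hat J=J$. By (2.6),
$$
\hat q(t,\mu,h)=-\gamma D_{t,\mu}(h\|\pi)\le0\qquad\text{for all }h\in\Pi. \tag{4.4}
$$
Lemma 3.4(ii) gives $q(\cdot,\cdot,\pi_\varepsilon)\le0$. By Lemma 3.5, $\pi$ is optimal and agrees $\mu$-a.e. with $\pi'$. Hence $J=J^*$, $q=q^*$ and $\pi'=\pi^*$. Comparing (3.4) with (4.4) shows that $\hat q=q^*$ on $\Pi$. ∎

**Remark 4.3.** The equality $\pi=\pi^*$ holds $\mu$-a.e., which is the sense in which $\partial_\mu J^*(t,\mu)$ is intrinsically defined. It holds for every $x$ if $b,\sigma,r$ and $\hat q_e$ are continuous. In that case $\hat q_e-q_e$ is continuous, so it is independent of $a$ whenever $\mu$ has full support. Such measures are dense in $\mathcal P_2$.

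**Remark 4.4.** The notation of [WY] also permits reading the inequality in (3.2) only at the initial pair, so that the ball varies with $(t,\mu)$. Each such ball contains (3.2). Therefore the conclusions $\hat J=J$, the optimality of $\pi$ and the implication (b)⇒(a) are unaffected. So is necessity, since Lemma 3.4(i) holds on all of $\Pi$. Finally, the proof of Lemma 3.4(ii) treats each initial pair separately. It gives $\hat q=q$ at every tested triple $(t,\mu,h)$ with $t<T$, and by continuity at their limits in $(t,\mu)$.

**Remark 4.5.** Some continuity in time is indispensable, because (4.3) cannot see a single instant. Take
$$
\mathcal A=[0,1],\qquad b=\sigma=g=0,\qquad r=\mathbf 1_{\{t=T/2\}}\,(a-\tfrac12).
$$
Let $\Pi$ consist of the densities $h(a|t)$ that are bounded above and away from zero. The pair $\hat J=0$, $\hat q_e=0$ satisfies (b), and all our hypotheses hold except the continuity in Assumption 3.2(ii). Assumption 2.1 of [WY] holds as well. Yet $S_{\hat q_e}\ne q^*$ at $t=T/2$ and $h=\pi_\varepsilon$.

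## 5 Conclusion

The weak martingale characterization follows from evaluating (2.3) at $s=T$, differentiating it at $s=t$, and applying convexity in (3.5). The candidates $\hat J$ and $\hat q_e$ need not be continuous, and for a convex policy class any positive radius in (3.2) will do.

Theorem 4.2 holds with the two test policies $\mathcal B=\{\pi,\pi_\varepsilon\}$. The target policy alone is not enough: for any $\pi$ with a positive density, optimal or not, the pair $\hat J=J(\cdot\,;\pi)$, $\hat q_e=\gamma\log\pi$ satisfies (4.2) and satisfies (4.3) under $\pi$. However, $\pi_\varepsilon$ depends on the unknown model, so our result does not remove the need to search over test policies in the algorithms of [WY].

## References

Asero, M., Bandini, E., Cosso, A. and Perelli, L. (2026). Continuous-time q-learning with nonsmooth value functions: a BSDE approach. arXiv:2610.20169.

Bayraktar, E., Hernandez, M., Yan, Q. and Zhu, Y. (2026). Policy gradient for continuous-time mean-field control. arXiv:2605.20718.

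Carmona, R. and Delarue, F. (2018). *Probabilistic Theory of Mean Field Games with Applications I*. Springer.

Cheng, Z., Guo, X., Pham, H. and Zhang, Y. (2026). Actor-critic learning for extended mean field control with deterministic policies. arXiv:2607.11005.

Dupuis, P. and Ellis, R. S. (1997). *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley.

Frikha, N., Germain, M., Laurière, M., Pham, H. and Song, X. (2025). Actor-critic learning for mean-field control in continuous time. *Journal of Machine Learning Research* 26(127), 1–42.

Jia, Y. and Zhou, X. Y. (2022). Policy evaluation and temporal-difference learning in continuous time and space: a martingale approach. *Journal of Machine Learning Research* 23(154), 1–55.

Jia, Y. and Zhou, X. Y. (2023). q-Learning in continuous time. *Journal of Machine Learning Research* 24(161), 1–61.

Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. *Proceedings of the 19th International Conference on Machine Learning*, 267–274.

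Ren, Z., Wei, X., Yu, X. and Zhou, X. Y. (2026a). Continuous-time q-learning for mean-field control with common noise, part-I: theoretical foundations. arXiv:2604.27372.

Ren, Z., Wei, X., Yu, X. and Zhou, X. Y. (2026b). Continuous-time q-learning for mean-field control with common noise, part-II: q-learning algorithms. arXiv:2604.27378.

Wang, H., Zariphopoulou, T. and Zhou, X. Y. (2020). Reinforcement learning in continuous time and space: a stochastic control approach. *Journal of Machine Learning Research* 21(198), 1–34.

[WY] Wei, X. and Yu, X. (2025). Continuous time q-learning for mean-field control problems. *Applied Mathematics and Optimization* 91(1). doi:10.1007/s00245-024-10205-7. arXiv:2306.16208.

Wei, X., Yu, X. and Yuan, F. (2024). Unified continuous-time q-learning for mean-field game and mean-field control problems. arXiv:2407.04521.

Zhao, H., Tang, W. and Yao, D. D. (2023). Policy optimization for continuous reinforcement learning. arXiv:2305.18901.
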